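# Blank Cards Change the Base of the Logarithm: Worst-case Limits of Deck-of-cards-based Ordinal Regression with a Consistent Decision Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Deck-of-cards-based Ordinal Regression, a Decision Maker (DM) ranks a few alternatives and separates them by up to $e_{\max}$ blank cards. We determine how much the cards can help on worst-case sequences of sessions. The DM is consistent with an additive value function whose $N$ weights sum to at most $M\ge(2N)^4$, and values shown together differ by at least one. The card thresholds are unknown but regular: on a logarithmic axis, no band is more than twice as wide as the average. Put $b=\min\{N,(e_{\max}+1)/\ln M\}$. The minimax number of mispredicted rankings and the minimax log-loss on preference directions are both of order $N\ln M/\ln(2+b)$. With the loss in bits, both equal $(1+o(1))N\log_bM$ when $b$ and $\ln M/\ln N$ tend to infinity. Without cards the base is 2. The optimal algorithm, which is not polynomial-time, predicts with a fractional power of the volume of compatible models. When $\ln M$ is polynomial in $N$, the number of sessions not determined by earlier answers is polynomial in $N$ exactly when $e_{\max}=\Omega(\sqrt N\ln M)$. Two constructions show that the gain in prediction can disappear: one with logistic noise, and one with a fixed set of alternatives and exponentially large $M$.

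## 1. Introduction

Ordinal regression supports a Decision Maker (DM) by inferring a value function from holistic judgements. Robust Ordinal Regression (ROR) reports the preferences shared by all compatible value functions (Greco et al., 2008). The Deck-of-cards-based Ordinal Regression (DOR) enriches each judgement with blank cards that express its intensity (Barbati et al., 2024). Building on the online formulation of Grillo et al. (2025), Grillo and Zappalà (2026) link card counts to value differences through unknown thresholds. They derive two sequential algorithms, BAYES-DOR and FTRL-DOR, with logarithmic regret bounds, the second under a curvature condition.

These bounds concern the joint prediction of direction and card count, and the coefficient for BAYES-DOR increases with $e_{\max}$. That cards improve the *ranking*, and that a finer scale helps a consistent DM, is shown there by simulation only. This leaves open whether any algorithm can turn cards into a better ranking guarantee for every sequence of sessions, and how far such a guarantee can go.

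The benchmark without cards is classical. With $N$ weights and a ratio $M$ between the largest value and the smallest difference, halving makes about $N\log_2M$ mistakes, which is optimal for large $M$ (Littlestone, 1988; Maass and Turán, 1994). The closest work on intensity is by Kane et al. (2017). They show that comparing the margins of two examples saves queries in pool-based active learning, where the learner sees all examples in advance. Crammer and Singer (2001) bound the errors in predicting the ordinal label itself. Afsharrad et al. (2026) learn thresholds for graded preferences, and Jourdan and Flammarion (2026) obtain fast estimation rates with an unknown threshold and independent samples. To our knowledge, no earlier result determines the effect of an unknown intensity scale on the worst-case prediction of directions.

Our contributions, under the assumptions of Section 2, are the following:

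- *The first-order value of the cards* (Section 3.3). They raise the base of the logarithm from 2 to $\min\{N,(e_{\max}+1)/\ln M\}$ when this quantity is large. The ceiling at $N$ is the price of not knowing the thresholds.
- *An algorithm that attains this value* (Sections 3.1–3.2). Its log-loss is bounded independently of the number and size of the sessions.
- *The effect of inconsistency* (Section 3.4). A few arbitrary answers cost a proportional number of errors. Logistic noise, in contrast, can remove the gain up to a constant factor.
- *A threshold for robust conclusions* (Section 4). When $\ln M$ is polynomial in $N$, order $\sqrt N\ln M$ cards are necessary and sufficient for ROR to leave only polynomially many sessions undecided.
- *An illustrative example* (Section 5). For $N$ fixed alternatives with polynomially bounded values, a fine scale reduces $N\ln N$ errors to $O(N)$. With exponentially large values, no number of cards does so.

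Section 2 fixes the notation, Sections 3–5 present the results, and Section 6 concludes. All proofs are in the Appendix.

## 2. Structure and background

Throughout, $N\ge2$, $M\ge(2N)^4$, $L=\ln M$ and $K=e_{\max}$. The letters $c,C$ denote positive absolute constants, and $|P|$ is the volume of $P$.

### 2.1. Value functions and sessions

An alternative $a$ has features $v(a)\in[0,1]^N$ and value $U(a)=v(a)^\top w$, where $w\ge0$ and $\|w\|_1\le M$. Our upper bounds hold for any such features, including those of piecewise linear marginal value functions. Our lower bounds use $N$ criteria with linear marginals, so that every $x\in[-1,1]^N$ is the feature difference of two alternatives.

Session $t$ presents a finite set $S_t$ of at least two alternatives whose values differ pairwise by at least 1. A *consistent* DM ranks them by $U$. Two consecutive alternatives $a\succ a'$ define a *gap vector* $x=v(a)-v(a')$ and a *gap* $z=x^\top w\in[1,M]$.

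### 2.2. Card scales

A *scale* consists of thresholds $0<\theta_1<\dots<\theta_K$. The DM marks a gap $z$ with $\#\{j:\theta_j\le z\}$ cards. This is the model of Grillo and Zappalà (2026) without its logistic error.

The gaps in $[1,M]$ that receive the same count form a *band*. The *log-width* of an interval with endpoints $\alpha<\beta$ is $\ln(\beta/\alpha)$. The average log-width of a band is $1/q$, where

$$q=\frac{K+1}{\ln M}$$

is the *resolution*. A scale is **regular** if every band has log-width at most $2/q$. The geometric scale $\theta_j=\mathrm e^{j/q}$ is an example. Unless stated otherwise, the DM is consistent and uses one regular scale, and the algorithm knows only $N$, $M$ and $K$.

### 2.3. Sequential prediction

The algorithm sees $S_t$, predicts, and then observes the ranking and the cards. We measure it in two ways.

First, it may announce a ranking of $S_t$, and it *errs* if the DM's ranking is different. Let $\mathcal E$ be the least number of errors that a deterministic algorithm can guarantee over all weights, regular scales and sequences of any length.

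Second, it may announce probabilities with $p_t(a\succ a')+p_t(a'\succ a)=1$ and lose

$$\ell_t=\max\{-\log_2p_t(a\succ a'):\ a,a'\in S_t,\ U(a)>U(a')\}.$$

For two alternatives, this is the usual log-loss on the direction. Let $\mathcal L$ be the least total loss that can be guaranteed.

We always have $\mathcal E\le\mathcal L$. Indeed, orient each pair in a direction of probability at least $1/2$, and announce a Hamiltonian path of this tournament. An error reverses some consecutive pair of the path, so $\ell_t\ge1$.

## 3. Predicting the ranking

### 3.1. From card counts to slabs

On a known regular scale, a count confines $w$ to a slab that is thin compared with its distance from the hyperplane $x^\top u=0$. The next inequality converts this into a prediction.

**Lemma 3.1 (Two slabs).** *Let $r\ge2$ and $0<\delta\le1/(r^22^r)$. For a compact convex set $P\subset\mathbb R^N$, a vector $x$ and numbers $y_+,y_->0$, put*

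$$P_\pm=\{u\in P:\ y_\pm\le\pm x^\top u\le(1+\delta)y_\pm\}.$$

*Then $|P_+|^{1/r}+|P_-|^{1/r}\le|P|^{1/r}$.*

Predicting with ordinary volume costs one bit each time the volume halves. Predicting with its $r$-th root costs one bit each time the volume falls by a factor $2^r$.

Since the scale is unknown, we try all coarse versions of it. Given $1\le s\le q$, divide the counts $0,\dots,K$ into consecutive *blocks* of $\lfloor q/s\rfloor$ counts, the last one possibly shorter. There are at most $2sL+1$ blocks. On any regular scale, the gaps belonging to one block form an interval of log-width at most $2/s$.

A *dictionary* is a non-decreasing map $d$ from the blocks to $\{0,\dots,\lfloor sL\rfloor\}$. There are at most $2^{3sL+1}$ dictionaries.

### 3.2. VOL-DOR

**Algorithm 1 (VOL-DOR).** The input is $r\ge2$ such that $s=6r^22^r\le q$. Put $\delta=6/s$.

1. For each dictionary $d$, set $P_d=\{u\ge0:\|u\|_1\le2M\}$.
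2. In session $t$, for each pair with $x=v(a)-v(a')$, compute
$$W(x)=\sum_d\ \sup_{y>0}\big|\{u\in P_d:\ y\le x^\top u\le(1+\delta)y\}\big|^{1/r}.$$
Announce $p_t(a\succ a')=W(x)/(W(x)+W(-x))$, or $1/2$ if the denominator vanishes.
3. For each observed gap vector $x$, whose count lies in block $\beta$, intersect every $P_d$ with
$$\mathrm e^{(d(\beta)-1)/s}\le x^\top u\le\mathrm e^{(d(\beta)+4)/s}.\tag{1}$$
Return to step 2.

Appendix A.1 shows that, on every sequence,

$$\sum_t\ell_t\le\frac Nr\log_2(4sM)+3sL+1.\tag{2}$$

The first term pays for the weights and decreases with the resolution used. The rest pays for the scale and increases with it.

### 3.3. The optimal guarantee

**Theorem 3.2 (Value of the cards).** *Let $b=\min\{N,q\}$.*

*(i) For every $e_{\max}\ge0$,*
$$c\,\frac{N\ln M}{\ln(2+b)}\le\mathcal E\le\mathcal L\le C\,\frac{N\ln M}{\ln(2+b)}.$$

*(ii) If $b\to\infty$ and $\ln M/\ln N\to\infty$, then $\mathcal E$ and $\mathcal L$ both equal $(1+o(1))\,N\log_bM$.*

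*(iii) Suppose instead that the scale is disclosed in advance, and that $N$, $q$ and $\ln M/\ln(Nq)$ tend to infinity. Then both quantities are at least $(1-o(1))N\log_qM$ for every scale. They are at most $(1+o(1))N\log_qM$ for a regular one.*

The proof is in Appendices A.1 and A.2. For $e_{\max}=0$ it also recovers the benchmark $(1+o(1))N\log_2M$, as $N$ and $\ln M/\ln N$ grow.

The theorem separates three regimes. With $O(\ln M)$ cards, the gain is at most a constant factor. Beyond that, each doubling of $e_{\max}$ doubles the base of the logarithm. From about $N\ln M$ cards onward, a finer scale brings no first-order improvement. By (iii), this ceiling is caused by the unknown thresholds.

The lower bounds use only sessions of two alternatives. They apply to any method, so no modification of BAYES-DOR or FTRL-DOR can cross them.

The spacing of the thresholds also matters. If $\theta_1\ge2$, as with evenly spaced thresholds $jM/(K+1)$ and $K+1\le M/2$, then $\Omega(N\ln M)$ errors are unavoidable (Appendix A.2).

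### 3.4. Inconsistent answers

The guarantee survives occasional errors of any size.

**Corollary 3.3.** *There is an algorithm that makes $O(N\ln M/\ln(2+b)+E)$ errors whenever at most $E$ sessions receive arbitrary rankings and counts. It does not need to know $E$.*

Persistent noise is different. In the model of Grillo and Zappalà (2026), the DM answers a pair according to $x^\top w$ plus an independent standard logistic error. The sign of this sum gives the direction, and its absolute value gives the cards.

**Proposition 3.4 (Logistic noise).** *Fix any scale, even a disclosed one, and let $T=(N-1)\lfloor\log_3(M/2N)\rfloor$. For every algorithm there are $w\ge0$ with $\|w\|_1\le M$ and a sequence of $T$ pairs with the following property. Under logistic noise, the algorithm's expected log-loss on directions exceeds that of the true model by at least $T/125$ nats.*

Without cards, Bayesian averaging has regret $O(N\ln(MT))$ on directions (Foster et al., 2018). On this horizon, cards therefore improve the worst-case regret by at most a constant factor. The gain in Theorem 3.2 needs answers that are accurate relative to the gaps. Both statements are proved in Appendix A.3.

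## 4. Certifying the ranking

ROR announces a ranking only when the earlier answers force it. Call $u\ge0$ with $\|u\|_1\le M$ *compatible* if it gives every earlier gap a value of at least 1 and, with some regular scale, reproduces every earlier count.

A session is *unsettled* if some compatible $u$ fails to order it strictly as the DM does. Let $\mathcal Q$ be the supremum of the number of unsettled sessions in a sequence. This is the abstention criterion of Li et al. (2008).

**Theorem 4.1 (Unsettled sessions).** *For $N\ge5$ and $\bar q=\max\{q,1\}$,*

$$\mathcal Q\ge\max\Big\{\big\lfloor\mathrm e^{(N-1)/(576\bar q^2)}\big\rfloor,\ (N/5)^{\sqrt N/(27\bar q)}\Big\}.$$

*If $q\ge150$, then $\mathcal Q\le CNL^2\exp(CN\ln q/q^2)$. If $q\ge60\sqrt N$, then $\mathcal Q\le CNL^2$.*

*In particular, when $\ln M$ is bounded by a polynomial in $N$, the quantity $\mathcal Q$ is polynomially bounded if and only if $e_{\max}=\Omega(\sqrt N\ln M)$.*

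For certification, then, cards give an exponential saving. The factor $\sqrt N$ is the one found for misspecified linear models by Du et al. (2020) and Lattimore et al. (2020). The proof in Appendix A.4 uses their tools, nearly orthogonal vectors and optimal designs, together with the polynomial device of Alon (2009). The additional step is a reduction that removes the unknown scale.

## 5. An illustrative example

Suppose that all sessions are drawn from a fixed set of $N$ alternatives whose features are the unit vectors. Then $w$ is simply the list of their values. Without cards, the optimal number of errors has order $N\ln N$ (Goldman et al., 1993).

If $M$ is polynomial in $N$ and $q\ge N^{c}$, Theorem 3.2 gives $O(N)$ errors. A bounded number of errors per alternative is thus enough, although the scale is never disclosed.

One might expect a sufficiently fine scale to make the bound on $M$ unnecessary. It does not.

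**Proposition 5.1.** *Let $N=2\cdot3^h$ with $h\ge1$, and let $M\ge20^N$. For every $e_{\max}$, every deterministic algorithm makes at least $\frac N6\log_3\frac N2$ errors on some sequence of pairs from this set, answered consistently on a regular scale.*

The construction is in Appendix A.5.

## 6. Conclusion

For a consistent DM with a regular scale, we have found to first order how much blank cards can improve worst-case prediction of rankings. We have also located the number of cards at which robust conclusions become polynomially cheap. These are statements about adversarial sequences, and they do not limit the gains on the random instances simulated by Grillo and Zappalà (2026).

Two questions remain open. VOL-DOR maintains exponentially many polytopes, and we do not know whether a polynomial-time algorithm can match it. In Theorem 4.1, a factor $\ln q$ separates the upper exponent from the lower exponent of order $N/q^2$.

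## Appendix A. Proofs

We write $\mathbf 1_i$ for the $i$-th unit vector.

### A.1. Upper bounds in Theorem 3.2

**Proof of Lemma 3.1.** We may assume $|P|>0$ and $x\ne0$. Put $p_\pm=|P_\pm|/|P|$, and assume by symmetry that $p=p_+\ge p_-$. If $p\le2^{-r}$, both terms $p_\pm^{1/r}$ are at most $1/2$ and we are done. So let $p>2^{-r}$.

For $u$ uniform on $P$, the distribution function $F$ of $x^\top u$ is continuous. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). We use it as in the tail inequality of Lovász and Simonovits (1993).

Write $y=y_+$ and $G=F((1+\delta)y)>0$. Then $F(y)=G-p\le(1-p)G$, and log-concavity gives $F(y)^{1+\delta}\ge F(0)^\delta G$. Hence $F(0)^\delta\le1-p$, and

$$p_-\le F(0)\le(1-p)^{1/\delta}.$$

It follows that

$$p_-^{1/r}\le(1-p)^{r2^r}\le(1-p)\,\mathrm e^{-p(r2^r-1)}\le(1-p)\,\mathrm e^{1-r}\le\frac{1-p}r\le1-p^{1/r}.$$

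The last step uses the concavity of $p\mapsto p^{1/r}$. ∎

**Proof of (2).** Let $W=\sum_d|P_d|^{1/r}$ before a session, and let $W'$ be the same sum after it. Lemma 3.1 gives $W(x)+W(-x)\le W$.

Since $s\ge96$, the endpoints in (1) have ratio $\mathrm e^{5/s}\le1+\delta$. If the DM declares $a\succ a'$, then $x=v(a)-v(a')$ is a sum of consecutive gap vectors. Adding their constraints (1) shows that each updated $P_d$ lies in a slab $y\le x^\top u\le(1+\delta)y$ with $y>0$. Therefore

$$W'\le W(x)\le p_t(a\succ a')\,W.\tag{3}$$

This holds for every declared pair, so $\ell_t\le\log_2(W/W')$.

It remains to bound $W$ from below. For each block $\beta$ containing the count of some gap in $[1,M]$, let $z_\beta$ be the infimum of such gaps. Put $d^*(\beta)=\lfloor s\ln z_\beta\rfloor$, and extend $d^*$ monotonically to the other blocks. Every gap $z$ in block $\beta$ then satisfies

$$d^*(\beta)\le s\ln z\le d^*(\beta)+3.$$

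Let $u=w+h$ with $h\ge0$ and $\|h\|_1\le1/(2s)$. For a gap $z=x^\top w\ge1$ we have $|x^\top u-z|\le z/(2s)$, so $|s\ln(x^\top u)-s\ln z|\le1$. Thus all these $u$ remain in $P_{d^*}$ forever.

They occupy a fraction $(4sM)^{-N}$ of the initial simplex. Telescoping the losses, with at most $2^{3sL+1}$ dictionaries, gives (2). ∎

**Choice of parameters.** For $b$ above an absolute constant, define $r$ by $s=b/\ln^2b$. Then $r=\log_2b-O(\ln\ln b)$ and $sL\le NL/\ln^2b$. So (2) gives

$$\mathcal L\le\Big(1+O\Big(\frac{\ln\ln b}{\ln b}\Big)\Big)N\log_bM+O(N).$$

For bounded $b$, ignore the cards. Keep one polytope, cut it by the declared directions, and predict with ordinary volume fractions. The points $w+h$ with $h\ge0$ and $\|h\|_1\le1/2$ survive, so

$$\mathcal L\le N\log_2(4M).\tag{4}$$

These two estimates give the upper bounds in (i) and (ii). For (iii), keep only $d^*$ and take $s=q$. The loss is then at most $(N/r)\log_2(4qM)$, with $r=(1-o(1))\log_2q$.

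### A.2. Lower bounds in Theorem 3.2

The first step shows that an unknown scale can hide the position of a gap within an interval, however many cards are available.

**Lemma A.1 (Masking).** *Let $J_1,\dots,J_m$ be disjoint non-empty open subintervals of $(1,M)$. There are counts $e_1,\dots,e_m$ such that, for every choice of $z_t\in J_t$, some regular scale assigns $e_t$ cards to $z_t$ for all $t$.*

*Proof.* List the intervals in increasing order. Let $\mu_t$ and $h_t$ be the midpoint and half-length of $\ln J_t$. Add the endpoints $\mu_0=\ln z_0=0$ and $\mu_{m+1}=\ln z_{m+1}=L$, with $h_0=h_{m+1}=0$.

Disjointness gives $h_t+h_{t+1}\le\mu_{t+1}-\mu_t$. Hence

$$0<\ln z_{t+1}-\ln z_t\le2(\mu_{t+1}-\mu_t).$$

So the piecewise linear map $\psi:[0,L]\to[0,K+1]$ with $\psi(\ln z_t)=q\mu_t$ has slope at least $q/2$. The thresholds $\theta_j=\exp\psi^{-1}(j)$ form a regular scale. This scale gives $z_t$ the count $e_t=\lfloor q\mu_t\rfloor$, which does not depend on the chosen points. ∎

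**The adversary.** We refine the usual bisection adversary. Put $R_0=M/(2N)$ and $w_N=2R_0$. Each $w_i$ with $i<N$ initially ranges over $(0,2R_0)$, so $\|w\|_1\le M$.

Suppose that $w_i$ currently ranges over $(\gamma-R,\gamma+R)$. Let $J=(\alpha,\beta)$ with $1\le\alpha<\beta\le R$. A *step with target $J$* presents a pair with feature difference

$$x=\frac\beta R\Big(\mathbf 1_i-\frac\gamma{2R_0}\mathbf 1_N\Big)\in[-1,1]^N,\qquad x^\top w=\frac\beta R(w_i-\gamma).$$

The adversary declares the direction opposite to the prediction. It restricts $w_i$ to the corresponding interval $\gamma\pm(R/\beta)J$. The gap then lies in $J$, and the radius is multiplied by $(1-\alpha/\beta)/2$.

A *round* makes one step for each $i<N$, forcing $N-1$ errors. At the end, each $w_i$ is fixed anywhere in its remaining interval.

**Unknown scale.** In step $t$, use $J_t=(\mathrm e^{(t-1)/N},\mathrm e^{t/N})$ and announce the count supplied by Lemma A.1. Each round multiplies the radii by at least $1/(4N)$.

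In round $j$ we have $\beta\le\mathrm e^j$ and $R\ge2M(4N)^{-j}$. The round is therefore possible whenever $(11N)^j\le M$. Once $w$ is fixed, Lemma A.1 provides a regular scale that reproduces every announced count. Thus, for every $K$,

$$\mathcal E\ge(N-1)\Big\lfloor\frac{\ln M}{\ln(11N)}\Big\rfloor.\tag{5}$$

**Any disclosed scale.** Fix $\kappa\in(0,1)$. The thresholds leave an open interval $J\subset(1,M^\kappa)$ of log-width at least $\kappa/q$ on which the count is constant. Use this target in every step.

Since $1-\mathrm e^{-y}\ge y/(1+y)$, each round multiplies the radii by at least $1/(2+2q/\kappa)$. Rounds can continue while the radii are at least $M^\kappa$. The number of errors is therefore at least

$$(N-1)\,\frac{(1-\kappa)\ln M-\ln(2N)}{\ln(2+2q/\kappa)}.\tag{6}$$

Applied to the geometric scale, this also bounds $\mathcal E$.

**Conclusion.** If $q\ge N$, the bound (5) gives (i) and (ii). If $q<N$, use (6) with $\kappa=1/2$ for (i), recalling that $\ln(2N)\le L/4$, and with $\kappa=1/\ln q$ for (ii). The latter choice also gives (iii).

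For $K=0$, the choice $\kappa=L^{-1/2}$ matches (4). Finally, if $\theta_1\ge2$, the target $J=(1,2)$ forces at least $(N-1)\log_4(M/4N)$ errors. ∎

### A.3. Inconsistent answers

**Proof of Corollary 3.3.** We use the standard conversion of Cesa-Bianchi et al. (1996). Give each polytope a coefficient, initially 1, which multiplies its terms in $W$ and $W(x)$. Update only after an error. At an update, keep both the cut polytope and an uncut copy whose coefficient is divided by 4.

The derivation of (3) does not use consistency. After an error, the cut polytopes therefore have total weight at most $W/2$, and the new total is at most $3W/4$.

Follow the descendants of $P_{d^*}$, taking the uncut copy exactly at the arbitrary answers. This line keeps the small simplex at $w$ and a coefficient of at least $4^{-E}$. If $B$ is the right side of (2), the number of errors is at most $(B+2E)/\log_2(4/3)$. For bounded $b$, apply the same conversion to (4). ∎

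**Proof of Proposition 3.4.** Put $n=\lfloor\log_3(M/2N)\rfloor$ and $R=3^n$. Take independent uniform signs $\varepsilon_{ij}$, and let

$$w_N=2R,\qquad w_i=R+\sum_{j=1}^n\varepsilon_{ij}3^{n-j}\quad(i<N).$$

For each $i<N$ and $j=1,\dots,n$ in turn, present

$$x=3^{j-n}\Big(\mathbf 1_i-\frac\gamma{2R}\mathbf 1_N\Big),\qquad\gamma=R+\sum_{l<j}\varepsilon_{il}3^{n-l}.$$

Then $z=x^\top w=\sum_{l\ge j}\varepsilon_{il}3^{j-l}$, so $\varepsilon_{ij}z\ge1/2$.

Condition on all signs except $\varepsilon_{ij}$. The features shown so far do not depend on $\varepsilon_{ij}$. Flipping it changes the earlier values of $z$ by at most $\sum_{l\ge1}2\cdot3^{-l}=1$ in total.

The logistic log-density is 1-Lipschitz, so the log-probability of any answer is 1-Lipschitz in $z$. Hence each value of $\varepsilon_{ij}$ has posterior probability at least $1/(1+\mathrm e)$.

Let $\sigma$ be the logistic function. For one of the two values of $\varepsilon_{ij}$, the announced probability differs from the true probability $\sigma(z)$ by at least $\sigma(1/2)-1/2$. By Pinsker's inequality, the expected excess loss in this session is at least

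$$\frac{2(\sigma(1/2)-1/2)^2}{1+\mathrm e}>\frac1{125}.$$

Summing over sessions and averaging over the signs proves the claim. ∎

### A.4. Proof of Theorem 4.1

**Lower bound.** Fix any regular scale. As in (6), some open interval in $(1,\sqrt M)$ has constant count and log-width at least $1/(2\bar q)$. Let $z$ be its midpoint and put $\epsilon=1/(12\bar q)$. The interval contains $[(1-2\epsilon)z,(1+2\epsilon)z]$.

Suppose that $f_1,\dots,f_m\in[-1,1]^n$, with $n\le N-1$, satisfy

$$\|f_j\|_2^2=\nu\ge n/2,\qquad|f_i^\top f_j|\le\epsilon\nu\quad(i\ne j).$$

Pad them with zeros to length $N$. Set $w_i=2z/\nu$ for $i\le n$, set $w_N=5z$, and let the other weights be zero.

Choose $x_j=f_j+\kappa_j\mathbf 1_N$ so that $x_j^\top w=z$. Since $|f_j^\top w|\le4z$, we have $|\kappa_j|\le1$.

The vector $u_j=w-(2z/\nu)f_j$ is non-negative, and $\|u_j\|_1\le13z\le M$. Moreover,

$$x_j^\top u_j=-z,\qquad|x_i^\top u_j-z|\le2\epsilon z\quad(i\ne j).$$

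So $u_j$ reproduces all answers before the $j$-th and reverses that one. Hence $\mathcal Q\ge m$. Two standard families supply the vectors.

- *Random signs.* With $n=\nu=N-1$, Hoeffding's inequality and a union bound allow $m=\lfloor\mathrm e^{\epsilon^2n/4}\rfloor$.
- *Polynomial phases.* Take a prime $\pi_0\in[(N-1)/4,(N-1)/2]$ and put $k=\lceil\epsilon\sqrt{\pi_0}\rceil<\pi_0$. For each polynomial $g$ over $\mathbb F_{\pi_0}$ of degree at most $k$ with $g(0)=0$, list the real and imaginary parts of $\exp(2\pi\mathrm i\,g(a)/\pi_0)$ for all $a$. Here $n=2\pi_0$ and $\nu=\pi_0$. For a non-constant polynomial of degree at most $k<\pi_0$, the sum of these exponentials has modulus at most $(k-1)\sqrt{\pi_0}$ (Weil, 1948). Applied to differences of polynomials, this gives the required inner products. Thus $m=\pi_0^k\ge(N/5)^{\sqrt N/(27\bar q)}$.

**Upper bound.** We first bound the length of a nearly triangular system.

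**Lemma A.2.** *Let $D\ge2$. Suppose that $y_j,u_j\in\mathbb R^D$, for $j\le m$, satisfy $\|y_j\|_2\le H$, $\|u_j\|_2\le1$ and $y_j^\top u_j=1$. If $(y_i^\top u_j)^2\le1/(16D)$ for all $i<j$, then $m\le D\log_2(1+16DH^2)$.*

*Proof.* Put $\lambda=1/(16D)$. Let $\Phi_j$ be the largest determinant of $\lambda I+\sum_{i\le j}\mu_iy_iy_i^\top$ over $\mu\ge0$ with $\sum_i\mu_i\le1$.

Let $A$ attain $\Phi_{j-1}$. Then $u_j^\top Au_j\le2\lambda$, so $y_j^\top A^{-1}y_j\ge8D$ by Cauchy–Schwarz. Multiply the old weights by $1-1/D$ and give $y_j$ the weight $1/D$. This yields

$$\Phi_j\ge\det\big((1-\tfrac1D)A+\tfrac1Dy_jy_j^\top\big)\ge8\,(1-\tfrac1D)^{D-1}\Phi_{j-1}\ge2\Phi_{j-1}.$$

Finally, $\Phi_0=\lambda^D$ and $\Phi_m\le(\lambda+H^2)^D$. ∎

Now take $s=\min\{q,60\sqrt N\}$ and form the blocks of Section 3.1. Join them into $O(L)$ *groups* of at most $\lfloor s\rfloor$ consecutive blocks. On every regular scale, a group has log-width at most 2.

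From each unsettled session, select a compatible $u$ and a gap vector $x$ with $x^\top u\le0$. In each block, call the first selected gap vector its *representative*. There are at most $2sL+1$ representatives.

For any other selected $x$, let $\bar x$ be the representative of its block and put $y=\bar x-x$. Then

$$y^\top u\ge z:=\bar x^\top u\ge1.$$

Suppose that $y'=\bar x'-x'$ arose earlier in the same group. Because $u$ is compatible, $\bar x'^\top u$ and $x'^\top u$ are within a factor $\mathrm e^{2/s}$ of each other, and both are at most $\mathrm e^2z$. Hence $|y'^\top u|\le15z/s$.

Replace $u$ by $u/(y^\top u)$ and put $\eta=15/s$. Within each group, we obtain a sequence with

$$y_j^\top u_j=1,\qquad|y_i^\top u_j|\le\eta\ \ (i<j),\qquad\|y_j\|_2\le2\sqrt N,\qquad\|u_j\|_2\le M.$$

The tensors $(My_j)^{\otimes p}$ and $(u_j/M)^{\otimes p}$ lie in a space of dimension $D=\binom{N+p-1}p\le N^p$. If $\eta^{2p}D\le1/16$, Lemma A.2 bounds the length of the sequence by $CpDL$. Consequently,

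$$\mathcal Q\le2sL+1+CpDL^2.$$

If $q\ge60\sqrt N$, then $\eta^2N=1/16$. The choice $p=1$ gives $\mathcal Q\le CNL^2$.

If $150\le q<60\sqrt N$, then $\eta\le1/10$ and $\eta^2N>1/16$. Take $p=\lceil80\eta^2N\rceil\le96\eta^2N\le N$. Then

$$D\le\big(\mathrm e(1+N/p)\big)^p\le(16\eta^2)^{-p}\le q^{2p}.$$

This verifies the condition and gives $\mathcal Q\le CNL^2\exp(CN\ln q/q^2)$.

For the last assertion, the upper bounds are polynomial when $q\ge c\sqrt N$. The second lower bound is superpolynomial along any sequence with $q/\sqrt N\to0$. ∎

### A.5. Proof of Proposition 5.1

**Values.** Take a complete ternary tree of depth $h$, with $I=(3^h-1)/2$ internal nodes. Number these in depth-first preorder, always visiting the middle child first. Give the $i$-th node the step $\lambda=20^{I-i+1}$.

Place the root at $3\cdot20^I$. If node $g$ has position $\gamma_g$ and step $\lambda_g$, place its children at

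$$\gamma_g-2\lambda_g,\qquad\gamma_g,\qquad\gamma_g+\lambda_g.$$

Every alternative will take the position of a leaf as its value. These values are positive and sum to at most $6N20^I\le M$.

**Sessions.** Half of the alternatives are *markers*, one at each leaf. The other $3^h$ start at the root and move down, so that a node with $3n$ leaves below it receives $3n$ of them.

At such a node, split them into $n$ triples and match the triples to the $n$ markers below the middle child. For each triple, show its first member together with the marker. Send that member left or right so as to contradict the prediction. Send the second member to the opposite side and the third to the middle.

Each level forces $3^{h-1}$ errors, giving $h3^{h-1}=\frac N6\log_3\frac N2$ in total.

**Cards.** Consider a session at node $g$ with a marker of value $\gamma_g+\xi$. Then $|\xi|<\lambda_g/9$. Let $\lambda'$ be the smallest step among $g$ and the internal nodes of its middle subtree.

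All steps in the two side subtrees are at most $\lambda'/20$. The later moves of the displayed alternative therefore total less than $\lambda'/9$. Depending on the direction, its gap lies in the open interval of radius $\lambda'/9$ around $2\lambda_g+\xi$ or around $\lambda_g-\xi$.

These intervals are pairwise disjoint over all nodes, markers and directions:

- Intervals of different nodes or directions lie in different members of the disjoint family $(7\lambda_g/9,11\lambda_g/9)$, $(16\lambda_g/9,20\lambda_g/9)$.
- Two markers below the same middle child have paths that separate at a node with step $\lambda''\ge\lambda'$. Their values differ by at least $7\lambda''/9>2\lambda'/9$.

All the intervals lie in $(1,M)$, and each is used at most once. Announce the counts supplied by Lemma A.1 for this family. Once all alternatives have reached leaves, the lemma gives a regular scale that reproduces every answer. ∎
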